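# Data informativity under conic constraints can require exponentially long white-noise experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising and Camlibel gave tests on exact state measurements which guarantee that every conically constrained linear system consistent with the measurements is reachable. This paper asks how long an experiment must run before any such test can succeed. We consider controllable plants with $n$ states and spectral radius at most one, started at the origin and driven by Gaussian white noise. We exhibit plants with two inputs whose data remain uninformative for $e^{cn}$ steps with probability tending to one, although $n+2$ steps of input-state data identify the system matrices. This is optimal up to the constant in the exponent, however many inputs are allowed. Two inputs are needed: with one input and failure probability $\delta$, the worst-case length is of order $n\delta^{-16/3}$ for large $n$. Finally, passing the noise through a fixed first-order filter reduces the length to $O(n+\log(1/\delta))$ for every plant in this class.

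## I. Introduction

How long must a linear system be observed before a hidden constraint that destroys reachability can be ruled out? In the informativity framework of [2], data certify a property when all systems explaining them have that property. Eising and Camlibel [1] extended this framework to linear systems with unknown convex conic constraints. Under certain conditions on the data, they characterized informativity for reachability and null-controllability. They did not study when an experiment produces informative data.

Without constraints, this question is well understood. Persistently exciting inputs identify any controllable system [3], [4], and the shortest experiments are known [5], [6]. In particular, by [5] some input of length $n+m$ makes the square matrix of input-state data nonsingular, where $n$ and $m$ are the state and input dimensions. The determinant is polynomial in the input, so Gaussian white noise does the same almost surely.

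We show that the conic setting behaves very differently. Throughout, plants are controllable, have spectral radius at most one, and start at the origin. We make three contributions:

1. We prove that two chains of integrators, driven by Gaussian white noise or by random signs, produce uninformative data for $e^{cn}$ steps. The bound concerns informativity itself, so no improvement of the tests in [1] can avoid it. It persists if the matrices and inputs are known and at most one linear constraint is possible.
2. We show that, for Gaussian white noise, this example is extremal in two ways. No plant needs more than $e^{Cn}$ steps at a fixed confidence level. For one input, the worst-case length is linear in $n$, and we determine its dependence on the confidence level for large $n$.
3. We show that the filtered noise $w_t-2w_{t-1}$ gives linear length for any number of inputs.

The closest earlier results concern random walks, which correspond to $A=B=I_n$. After work of Eldan [7] and of Tikhomirov and Youssef [8], Kabluchko, Vysotsky and Zaporozhets [9] showed that the convex hull of a Gaussian walk absorbs the origin after about $e^{2n}$ steps. See [10], [11] for recent developments. By Lemma 1 below, this already gives an exponential bound for a plant with $n$ inputs. It gives no growth in $n$ when the number of inputs is fixed, which is the case settled here.

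Integrator chains also yield exponential lower bounds for identification from noisy data [12]. Those bounds come from poor conditioning, whereas our data are exact and our question is independent of coordinates. Lastly, we use the link between repeated integration and Gaussian power series that is familiar from persistence problems [13], [14], together with the persistence exponent found in [15], [16].

Section II recalls the definitions of [1], and Section III states the problem. Section IV develops tools for power series, which give the lower bound in Section V. Section VI establishes its sharpness, and Section VII concludes.

## II. Convex processes and informativity

A *convex process* is a set-valued map $H:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graph is a convex cone containing the origin. It is *strict* if $H(x)\ne\varnothing$ for all $x$. A linear system whose state and input are constrained to a convex cone $\mathcal C$ takes the form $x_{t+1}\in H(x_t)$, with
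$$H(x)=\{Ax+Bu\mid (x,u)\in\mathcal C\}.$$

A state is *feasible* if an infinite trajectory starts there. The process is *reachable* if every feasible state can be reached from the origin in finitely many steps. It is *null-controllable* if every feasible state can be steered to the origin in finitely many steps.

Following [1], a finite set $\mathcal D\subseteq\mathbb R^n\times\mathbb R^n$ is *informative* for one of these properties if every convex process whose graph contains $\mathcal D$ has the property.

We write $|\cdot|$ for the Euclidean norm and $\mathbb D$ for the open unit disc. For a sequence $y$, we put $\hat y(z)=\sum_{t\ge0}y_tz^t$, and $[z^t]$ extracts a Taylor coefficient. An analytic function is called *real* if its Taylor coefficients at zero are real. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## III. Problem formulation

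Let $\mathcal S_{n,m}$ be the set of controllable pairs $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ for which $A$ has spectral radius at most one. As in the worked data examples of [1], we measure one trajectory from the origin:
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=0,\qquad \mathcal D_T=\{(x_t,x_{t+1})\mid 0\le t<T\}.$$
The plant is in fact unconstrained, so every input may be applied. The analyst does not know this.

Let $\tau=\tau(A,B)$ be the least $T$ for which $\mathcal D_T$ is informative for reachability, with $\tau=\infty$ if there is none. By *white noise* we mean independent standard Gaussian vectors $u_t\in\mathbb R^m$.

**Problem 1.** For white noise and $0<\delta<1$, determine the growth of
$$T_\delta(n,m):=\min\{T\mid \mathbb P(\tau(A,B)>T)\le\delta\ \text{ for all }(A,B)\in\mathcal S_{n,m}\}.$$

For trajectories from the origin, informativity has an elementary description that needs no assumption on the data.

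**Lemma 1.** *Let $T\ge1$.*

1. *$\mathcal D_T$ is informative for reachability if and only if no $\xi\neq0$ satisfies $\xi^\top x_t\ge0$ for $t=1,\dots,T$.*
2. *In that case, $\mathcal D_{T+1}$ is informative for null-controllability.*
3. *Suppose that $\xi^\top x_t>0$ for $t=1,\dots,T$. Then, for some $\lambda>0$, the measured inputs and states satisfy the constraint*
$$\xi^\top(Ax+Bu)\ge\lambda\,\xi^\top x. \tag{1}$$
*The plant with this constraint is strict, and is neither reachable nor null-controllable.*

**Proof.** If $\xi$ as in 1) exists, the process with graph $\{(x,x')\mid\xi^\top x'\ge0\}$ is strict, contains the data, and is not reachable. Otherwise, the conic hull of $x_1,\dots,x_T$ is $\mathbb R^n$. Trajectories from the origin can be delayed, scaled by nonnegative numbers, and added. Hence every consistent process reaches every state in exactly $T$ steps.

In the latter case, a process consistent with $\mathcal D_{T+1}$ has $x_1,\dots,x_T$ in its domain and is therefore strict. Thus any state has a $T$-step trajectory to some $x'$. Adding a $T$-step trajectory from $0$ to $-x'$ proves 2).

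For 3), every sufficiently small $\lambda>0$ works. Since $\xi^\top Bu_0>0$, we have $\xi^\top B\ne0$, which gives strictness. All constrained trajectories satisfy $\xi^\top x_t\ge\lambda^t\xi^\top x_0$, which excludes both properties. ∎

**Example 2.** Let $A=2$ and $B=1$. With positive probability, $u_0>\sum_{j\ge1}2^{-j}|u_j|$. On this event $x_t>0$ for all $t\ge1$, so $\tau=\infty$. This explains the restriction on the spectral radius.

Given $\xi$, we write $y_t=\xi^\top x_{t+1}$. By Lemma 1, $\tau>T$ if and only if some $\xi\ne0$ gives $y_0,\dots,y_{T-1}\ge0$. In particular, $\tau>n$. Moreover,
$$\hat y(z)=\xi^\top(I-zA)^{-1}B\,\hat u(z)=\frac{b(z)^\top\hat u(z)}{a(z)}, \tag{2}$$
where $a(z)=\det(I-zA)$ and $b$ is a real polynomial vector of degree less than $n$. By controllability, the linear map $\xi\mapsto b$ is injective.

**Example 3.** Let $J_d\in\mathbb R^{d\times d}$ have ones on the diagonal and first subdiagonal, and zeros elsewhere. The pair $(J_d\otimes I_m,\,e_1\otimes I_m)\in\mathcal S_{dm,m}$ consists of $m$ chains of $d$ integrators. The entries of $(I-zJ_d)^{-1}e_1$ are $z^{j-1}(1-z)^{-j}$ for $j=1,\dots,d$. Hence the possible outputs are exactly
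$$\hat y(z)=\frac{p(z)^\top\hat u(z)}{(1-z)^d},\qquad p\in\mathbb R[z]^m,\quad \deg p<d. \tag{3}$$

Formula (2) shows why the number of inputs matters. For $m=1$, a zero of $\hat u$ in $(0,1)$ is inherited by every output and forces a sign change. For $m=2$, the random planar curve $r\mapsto\hat u(r)$ misses the origin. We will show that the numerator in (3) can follow this curve at a bounded average cost in degree for each doubling of time.

## IV. Analysis of power series

The map $z=\tanh s$ takes the strip $|\operatorname{Im}s|<\pi/4$ conformally onto $\mathbb D$. Define
$$\omega(z):=\frac{|1-z^2|}{1-|z|^2},\qquad\text{so that}\qquad \omega(\tanh s)=\frac1{\cos(2\operatorname{Im}s)}. \tag{4}$$
For a real analytic function $f:\mathbb D\to\mathbb C^2$, let $N(f)$ be the least integer $N\ge1$ such that
$$|f(\zeta)|\le \frac{e^N}{(1-|\zeta|)^{2}}\ \text{ on }\mathbb D,\qquad |f(\zeta)|\ge e^{-N}\ \text{ for }|\zeta|\le\tfrac34. \tag{5}$$
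If there is no such integer, put $N(f)=\infty$.

We use Carleson's corona theorem in the following form [17, Ch. VIII]. If $f$ is analytic on a disc, takes values in $\mathbb C^2$, and satisfies $0<\eta\le|f|\le1$, then $g^\top f=1$ for an analytic $g$ with $|g|\le C\eta^{-C}$. It lets us turn $f$ into an almost nonnegative bump.

**Lemma 4.** *Suppose that $N=N(f)<\infty$. There is $P\in\mathbb R[\zeta]^2$ of degree at most $CN$ such that $\Phi=P^\top f$ satisfies:*

1. *$\Phi\ge1$ on $[-\frac14,\frac14]$;*
2. *$-\frac1{10}(1-\zeta^2)\le\Phi(\zeta)\le12(1-\zeta^2)$ on $(-1,1)$;*
3. *$|\Phi(\zeta)|\le e^{CN}|1-\zeta^2|\,\omega(\zeta)^2$ on $\mathbb D$.*

**Proof.** Apply the corona theorem to $f/(16e^N)$ on $|\zeta|<3/4$. After rescaling, we obtain $g^\top f=1$ with $|g|\le e^{CN}$. Averaging $g(\zeta)$ with $\overline{g(\bar\zeta)}$ makes $g$ real. Its $j$th Taylor coefficient has norm at most $e^{CN}(4/3)^j$. Therefore a Taylor polynomial $Q$ of $g$, of degree at most $CN$, satisfies
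$$|Q^\top f-1|\le\tfrac12\ \text{ for }|\zeta|\le\tfrac12,\qquad |Q|\le e^{C_1N}\ \text{ on }\mathbb D,$$
with an absolute constant $C_1$.

For a positive integer $\ell$, consider the cutoff
$$\chi(\zeta)=\sum_{0\le j\le\ell/8}\binom{\ell}{j}\zeta^{2j}(1-\zeta^2)^{\ell-j}.$$
We have $|\chi|\le3^\ell$ on $\mathbb D$. On $[-1,1]$, the value $\chi(\zeta)$ is a binomial probability. There, Markov's inequality gives $\chi\ge1/2$ for $|\zeta|\le1/4$, and Hoeffding's inequality gives $\chi\le e^{-\ell/32}$ for $|\zeta|\ge1/2$.

Put $P=8(1-\zeta^2)^3\chi Q$. On $[-\frac14,\frac14]$ we get $\Phi\ge2(15/16)^3>1$. On $[-\frac12,\frac12]$ we get $0\le\Phi\le12(1-\zeta^2)$. On the rest of $(-1,1)$,
$$|\Phi(\zeta)|\le32\,e^{(C_1+1)N-\ell/32}(1-\zeta^2).$$
Taking $\ell$ to be a large absolute multiple of $N$ proves 1), 2) and the degree bound. Finally, 3) follows from the bounds on $f$, $Q$ and $\chi$ in $\mathbb D$. ∎

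The next lemma converts positive values into positive coefficients. It is a quantitative discrete form of Post–Widder inversion [18].

**Lemma 5.** *Let $K\ge1$. Let $F$ be analytic on $\mathbb D$, with $|F|\le60$ on $(-1,1)$ and $|F|\le e^K\omega^2$ on $\mathbb D$. For all integers $k\ge CK^3$ and $t\ge0$,*
$$\left|\binom{t+k-1}{t}^{-1}[z^t]\frac{F(z)}{(1-z)^k}-F\Big(\frac t{t+k}\Big)\right|\le\frac14. \tag{6}$$

**Proof.** The case $t=0$ is immediate. For $t\ge1$ and $|\theta|\le\pi$, put
$$r=\frac t{t+k},\qquad z=re^{\mathrm i\theta},\qquad v=\frac{2\sqrt r\,|\sin(\theta/2)|}{1-r}.$$
Then $|1-z|^2=(1-r)^2(1+v^2)$ and $\omega(z)^2\le1+v^2$. We claim that
$$|F(z)-F(r)|\le CKv\,(1+v^2)^{k/4}. \tag{7}$$

By (4), the function $F(\tanh s)$ is bounded by $2e^K$ for $|\operatorname{Im}s|\le\pi/8$. By the three-lines theorem, it is bounded by $120e$ for $|\operatorname{Im}s|\le\pi/(8K)$. Cauchy's estimate then bounds its derivative by $CK$ for $|\operatorname{Im}s|\le1/(4K)$. Since
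$$|\operatorname{artanh}z-\operatorname{artanh}r|\le\frac{|z-r|}{1-r^2}\le v,$$
this proves (7) for $v\le1/(4K)$. For $v>1/(4K)$, the condition $k\ge CK^3$ gives
$$|F(z)-F(r)|\le2e^K(1+v^2)\le2(1+v^2)^{k/4}\le 8Kv(1+v^2)^{k/4}.$$

Next, Stirling's formula yields
$$\beta:=\binom{t+k-1}{t}r^t(1-r)^k=(1-r)\binom{t+k}{t}r^t(1-r)^k\ge\frac{c(1-r)}{\sqrt{kr}}.$$
Apply Cauchy's coefficient formula on $|z|=r$ to $(F(z)-F(r))/(1-z)^k$. By (7), the left side of (6) is at most
$$\frac{CK}{\beta}\int_{-\pi}^{\pi}v(1+v^2)^{-k/4}\,d\theta .$$
Bernoulli's inequality gives both $v(1+v^2)^{-k/8}\le2/\sqrt k$ and $(1+v^2)^{-k/8}\le(1+kv^2/8)^{-1}$. Also, $v\ge2\sqrt r|\theta|/(\pi(1-r))$. The integral is therefore at most $C(1-r)/(k\sqrt r)$. The error is at most $CK/\sqrt k$, which is at most $1/4$ for $k$ as stated. ∎

We will apply Lemma 4 once on each time scale. For a two-channel input and $i\ge0$, define
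$$\alpha_i=\tanh\frac i2,\qquad f_i(\zeta)=\frac{\sqrt{1-\alpha_i^2}}{1+\alpha_i\zeta}\;\hat u\Big(\frac{\zeta+\alpha_i}{1+\alpha_i\zeta}\Big),\qquad N_i=N(f_i).$$
For white noise with any number of channels, a direct computation shows that
$$Z(s):=\frac{\hat u(\tanh s)}{\cosh s}\quad\text{satisfies}\quad \mathbb E\,Z(s)Z(s')^\top=\operatorname{sech}(s-s')\,I_m \tag{8}$$
for real $s,s'$. This is the stationary Gaussian process used in [13].

**Lemma 6.** *Let the entries of $u_0,u_1,\ldots\in\mathbb R^2$ be independent and identically distributed, with mean zero, unit variance, finite fourth moment and no atom at zero. Almost surely, for all sufficiently large $L$,*
$$\sum_{i=0}^LN_i\le CL,\qquad\max_{0\le i\le L}N_i\le C\log L.$$

**Proof.** Suppose first that $u$ is white noise. The variable $M=\sup_t|u_t|/(t+1)$ has finite fourth moment. We have $|\hat u(\zeta)|\le M(1-|\zeta|)^{-2}$ on $\mathbb D$, and $|\hat u'(\zeta)|\le128M$ for $|\zeta|\le3/4$.

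Let $N\ge1$ be an integer and $\eta=e^{-N}$. The event $M>\eta^{-1/8}$ has probability at most $C\eta^{1/2}$. Outside this event, $N_0>N$ implies that $|\hat u(\zeta)|<\eta$ for some $|\zeta|\le3/4$. Round the real and imaginary parts of $\zeta$ towards zero to multiples of $\eta$. At the resulting grid point, $|\hat u|\le\varepsilon:=200\eta^{7/8}$.

Consider a fixed grid point with imaginary part $j\eta$, and condition on $u_2,u_3,\dots$. The imaginary part of $\hat u$ there is $j\eta u_1$ plus a constant. Given $u_1$ as well, the real part is $u_0$ plus a constant. Thus $|\hat u|\le\varepsilon$ has probability at most $\varepsilon^2$ if $j=0$, and at most $\varepsilon^4/(j\eta)^2$ otherwise. Each row of the grid has at most $3/\eta$ points, so
$$\mathbb P(N_0>N)\le C\eta^{1/2}+C\eta^{-1}\big(\varepsilon^2+\varepsilon^4\eta^{-2}\big)\le Ce^{-N/2}. \tag{9}$$

We have $f_i(\tanh s)=Z(s+i/2)\cosh s$, and $f_i$ is determined by its values on $(-1,1)$. A stationary Gaussian process whose covariance tends to zero is mixing. Hence $(N_i)$ is stationary and ergodic. Both claims now follow from (9), by the ergodic theorem and the Borel–Cantelli lemma respectively.

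For a general distribution, we use the strong approximation theorem of [19]. Under a finite fourth moment, it couples $u$ with a white noise $u^*$ so that the partial sums differ by $o(t^{1/4})$ almost surely. Summation by parts gives
$$|\hat u(z)-\hat u^*(z)|\le M'|1-z|(1-|z|^2)^{-5/4}$$
with $M'$ finite almost surely. For $z=(\zeta+\alpha)/(1+\alpha\zeta)$,
$$1-z=\frac{(1-\alpha)(1-\zeta)}{1+\alpha\zeta},\qquad 1-|z|^2=\frac{(1-\alpha^2)(1-|\zeta|^2)}{|1+\alpha\zeta|^2}.$$
Since $1-\alpha_i\le2e^{-i}$, it follows that
$$|f_i(\zeta)-f_i^*(\zeta)|\le CM'e^{-i/4}(1-|\zeta|)^{-5/4}. \tag{10}$$
As $N_i^*=O(\log i)$, we obtain $N_i\le N_i^*+1$ for all large $i$.

It remains to check that every $N_i$ is finite. The upper bound in (5) follows from (10). For the lower bound, it suffices that the components of $\hat u$ have no common zero in $\mathbb D$. Almost surely, the first component has countably many zeros, none at the origin. The second is independent of the first and vanishes at a prescribed $z\ne0$ with probability zero. Indeed, by Lévy's theorem [20], a convergent series of independent variables has no atoms if the masses of their largest atoms have product zero. This applies to the real part of the series, since $\operatorname{Re}z^t\neq0$ infinitely often. ∎

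## V. An exponential lower bound

We can now prove the main result.

**Theorem 7.** *Let $u$ be as in Lemma 6, for instance white noise or independent uniform signs. Apply $u$ to the plant $(J_d\otimes I_2,\,e_1\otimes I_2)\in\mathcal S_{2d,2}$, started at the origin. Almost surely, for every sufficiently large $d$, there is $\xi\in\mathbb R^{2d}$ such that*
$$\xi^\top x_t>0\qquad\text{for all }1\le t\le e^{cd}.$$
*For these $d$ and all $T\le e^{cd}$, the data $\mathcal D_T$ are informative neither for reachability nor for null-controllability.*

**Proof.** Fix a realization for which Lemma 6 holds, and let $L$ be a large integer. For $0\le i\le L$, Lemma 4 gives $P_i$, of degree $d_i\le CN_i$, and $\Phi_i=P_i^\top f_i$. For $z=\tanh s$, define
$$\zeta_i=\frac{z-\alpha_i}{1-\alpha_iz}=\tanh(s-i/2),\qquad F(z)=\sum_{i=0}^L\Phi_i(\zeta_i).$$

We first verify the hypotheses of Lemma 5. For real $s$, comparison with an integral gives
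$$\sum_i(1-\zeta_i^2)=\sum_i\operatorname{sech}^2(s-i/2)\le5.$$
Hence $|F|\le60$ on $(-1,1)$. For $|\operatorname{Im}s|<\pi/4$, we have $|\cosh s|^2\ge\frac12\cosh^2(\operatorname{Re}s)$, so $\sum_i|1-\zeta_i^2|\le10$. By (4), $\omega(\zeta_i)=\omega(z)$. Therefore $|F|\le e^K\omega^2$ on $\mathbb D$, with $K=C\log L$. For large $L$, Lemma 5 applies with $k=L$.

If $0\le s\le L/2$, then $|\zeta_i|\le1/4$ for some $i\le L$. Thus
$$F(z)\ge1-\tfrac5{10}=\tfrac12\qquad\text{for }0\le z\le\tanh(L/2).$$
The inequality $t/(t+L)\le\tanh(L/2)$ is equivalent to $t\le L(e^L-1)/2$. Since $F$ is real, we conclude that
$$[z^t]\frac{F(z)}{(1-z)^L}>0\qquad\text{for }0\le t\le e^L. \tag{11}$$

We now turn this series into an output of the plant. Put
$$D=\sum_{i=0}^Ld_i\le CL,\qquad q(z)=\prod_{i=0}^L(1-\alpha_iz)^{d_i}.$$
Since $f_i(\zeta_i)=(1-\alpha_iz)\,\hat u(z)/\sqrt{1-\alpha_i^2}$, we have $qF=p^\top\hat u$ for a real polynomial vector $p$ of degree at most $D+1$. For every $d\ge D+L$, formula (3) therefore provides $\xi$ such that
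$$\hat y(z)=\frac{p(z)^\top\hat u(z)}{(1-z)^d}=\frac1{(1-z)^{d-D-L}}\cdot\prod_{i=0}^L\Big(\frac{1-\alpha_iz}{1-z}\Big)^{d_i}\cdot\frac{F(z)}{(1-z)^L}.$$
Every factor except the last has constant term one and nonnegative coefficients, because
$$\frac{1-\alpha_iz}{1-z}=1+(1-\alpha_i)(z+z^2+\cdots).$$
By (11), $y_t>0$ for $0\le t\le e^L$. Given a large $d$, we may take $L=\lceil cd\rceil$ with a sufficiently small absolute constant $c$. The last assertion follows from Lemma 1. ∎

**Remark 8.** By part 3) of Lemma 1, the system that cannot be excluded is the true plant with the single constraint (1). This system is strict, so it satisfies the domain condition used in [1]. The lower bound therefore applies even to an analyst who knows $A$, $B$ and the inputs, and who knows that the system is strict and has at most one linear constraint.

**Remark 9.** Poles on the unit circle are not essential. For a fixed horizon and input, the strict inequalities in Theorem 7 survive small perturbations of $A$. By Fatou's lemma, they hold with probability tending to one for the Schur stable plants $(\rho_dJ_d\otimes I_2,\,e_1\otimes I_2)$, provided that $\rho_d<1$ tends to one sufficiently fast.

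## VI. Sharpness of the lower bound

For a scalar sequence, or its power series, put $\|y\|_\rho=\sum_t|y_t|\rho^t$. This norm is submultiplicative and nondecreasing in $\rho$. All our upper bounds use the following observation. If $0<r<1$, $\hat y(r)\le0$ and $y_0,\dots,y_{T-1}\ge0$, then
$$\|y\|_r\le\hat y(r)+2\sum_{t\ge T}|y_t|r^t\le2r^{T/2}\|y\|_{\sqrt r}. \tag{12}$$

We begin with one input, where the result is deterministic.

**Theorem 10.** *Let $u$ be a scalar input with $u_0\ne0$. Suppose that $\hat u$ converges on $\mathbb D$ and has a zero in $(0,1)$. Let $z_0$ be the smallest such zero, and put $\Theta=1/(1-z_0)$. Then*
$$\Theta\le\liminf_{n\to\infty}\frac{\tau(J_n,e_1)}n\le\limsup_{n\to\infty}\ \sup_{(A,B)\in\mathcal S_{n,1}}\frac{\tau(A,B)}n\le4\Theta .$$

**Proof.** For the lower bound, assume without loss of generality that $u_0>0$, and fix $0<r<z_0$. Take $p=z^{n-1}$ in (3). Then $y_0=\dots=y_{n-2}=0$, and
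$$\binom{t+n-1}t^{-1}y_{n-1+t}=\sum_{j\ge0}u_j\pi_j,\qquad\pi_j=\prod_{l=0}^{j-1}\frac{t-l}{t+n-1-l}\quad(j\le t),$$
with $\pi_j=0$ for $j>t$. For $\rho=t/(t+n-1)$, we have $0\le\pi_j\le\rho^j$ and $\rho^j-\pi_j\le j^2/(n-1)$. By dominated convergence, the sum differs from $\hat u(\rho)$ by $o(1)$ as $n\to\infty$, uniformly for $\rho\le r$. Since $\hat u>0$ on $[0,r]$, we get $y_t\ge0$ for all $t\le(n-1)/(1-r)$ when $n$ is large. Now let $r\uparrow z_0$.

For the upper bound, put $r=z_0$. Choose $R\in(\sqrt r,1)$, and choose $\rho\in(0,r)$ so that $\hat u$ has no zero on $|z|=\rho$. For any plant and $\xi\ne0$, let $\mu(s)=\max_{|z|=s}|b(z)/a(z)|>0$. We compare $\mu(R)$ with $\mu(\rho)$ by the classical Bernstein–Walsh argument.

Write $a(z)=\prod_{j=1}^n(1-\lambda_jz)$ with $|\lambda_j|\le1$. The function $b(z)/\prod_j(z/\rho-\bar\lambda_j\rho)$ is analytic on $|z|\ge\rho$, including infinity, and has modulus $|b/a|$ on $|z|=\rho$. It is therefore bounded by $\mu(\rho)$ on $|z|=R$. On the latter circle,
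$$\frac{|z/\rho-\bar\lambda_j\rho|}{|1-\lambda_jz|}=\frac R\rho\left|1+\Big(1-\frac{\rho^2}{R^2}\Big)\frac{\lambda_jz}{1-\lambda_jz}\right|\le\frac{R-\rho^2}{\rho(1-R)}=:\kappa .$$
Hence $\mu(R)\le\kappa^n\mu(\rho)$.

By (2), $\|y\|_r\ge\mu(\rho)\min_{|z|=\rho}|\hat u(z)|$. By Cauchy's estimates, $\|y\|_{\sqrt r}=O(\mu(R))$, with a constant depending only on $u$ and $R$. Since $\hat y(r)=0$, inequality (12) shows that $\tau>T$ implies $r^{-T/2}=O(\kappa^n)$, uniformly over plants. The upper limit in the theorem is thus at most $2\log\kappa/\log(1/r)$.

Let $\rho\uparrow r$ and $R\downarrow\sqrt r$. Then $\kappa\to(1+\sqrt r+r)/\sqrt r\le3/\sqrt r$, which gives the bound $1+2\log3/\log(1/r)\le4\Theta$. ∎

For several inputs, we need a probabilistic comparison of the norms in (12).

**Lemma 11.** *Let $(A,B)\in\mathcal S_{n,m}$ be driven by white noise, and let $L\ge n$. With probability at least $1-3e^{-L}$, all $\xi\ne0$ and $\rho\in(0,1)$ satisfy*
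$$0<\|y\|_\rho\le e^{CL}(1-\rho)^{-n-2}\|y\|_{1/4}.$$

**Proof.** Replacing $B$ by $(BB^\top)^{1/2}$ preserves controllability and the law of the trajectory, so we may assume $m=n$. The numerators $b$ in (2) form an $n$-dimensional space. Let $|b|$ be the Euclidean norm of the coefficients.

By Chebyshev's inequality, with probability at least $1-2e^{-L}$ we have $|u_t|\le e^L(t+1)$ for all $t$. On this event,
$$\|b^\top\hat u\|_\rho\le\sqrt n\,e^L(1-\rho)^{-2}|b|. \tag{13}$$
Also, $\|1/a\|_\rho\le(1-\rho)^{-n}$ and $\|a\|_{1/4}\le2^n$. It therefore suffices to show that $\|b^\top\hat u\|_{1/4}\ge e^{-CL}$ for all numerators with $|b|=1$.

Fix such a numerator and a component $\beta$ of it with $|\beta|\ge n^{-1/2}$. Condition on everything except the first $2n$ samples of the corresponding input channel. Mahler's inequality [21] states that $\|gh\|_1\ge2^{-\deg(gh)}\|g\|_1\|h\|_1$ for polynomials $g,h$. Thus
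$$\|\beta w\|_{1/4}\ge8^{-3n}n^{-1/2}|w|\qquad\text{whenever }\deg w<2n.$$
For $0<\varepsilon<1$, the values of the $2n$ samples that give $\|b^\top\hat u\|_{1/4}\le2\varepsilon$ consequently form a set of diameter at most $e^{Cn}\varepsilon$. This set has probability at most $(e^{Cn}\varepsilon)^{2n}$.

The unit sphere of numerators has a net of mesh $\varepsilon/(2\sqrt n e^L)$ with at most $(6\sqrt n e^L/\varepsilon)^n$ points. By (13) and a union bound, $\|b^\top\hat u\|_{1/4}\ge\varepsilon$ on the whole sphere, except on an additional event of probability at most $(e^{C_2L}\varepsilon)^n$. Here $C_2$ is absolute. Take $\varepsilon=e^{-(C_2+1)L}$. ∎

**Theorem 12.** *For all $n,m\ge1$ and $0<\delta<1$, we have $T_\delta(n,m)\le(e^n/\delta)^C$.*

**Proof.** Fix a plant and an integer $L\ge Cn$. Choose an absolute constant $\Delta\ge1$ with $\sum_{j\ne0}\operatorname{sech}(j\Delta)\le0.01$. For $1\le i\le L$, put
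$$r_i=\tanh(i\Delta),\qquad Z_i=Z(i\Delta),\qquad G_i=(I-r_iA)^{-1}B.$$
Let $\mathcal E$ be the event that some $\xi$ satisfies $\xi^\top G_iZ_i>0$ for all $i$. We bound its probability by adding a small noise that makes the $Z_i$ independent, and then symmetrizing as in [22].

By (8), the covariance of $(Z_i)$ is $\Gamma\otimes I_m$, where $\Gamma$ has unit diagonal and $\Gamma\preceq1.01I$. Let $(E_i)$ be an independent centred Gaussian vector with covariance $(1.01I-\Gamma)\otimes I_m$. The vectors $W_i=Z_i+E_i$ are independent, each with covariance $1.01I_m$. Let $W'$ be a copy of $W$, independent of everything else, and define
$$\nu(\xi,W)=\#\{i\mid\xi^\top G_iW_i<-|G_i^\top\xi|\}.$$

Condition on a value of $(Z_i)$ in $\mathcal E$, and fix a witness $\xi$. An index counted by $\nu(\xi,W)$ satisfies $\xi^\top G_iE_i<-|G_i^\top\xi|$, which has probability at most $0.01$. Hence $\nu(\xi,W)\le L/25$ with probability at least $3/4$. Since $G_i^\top\xi\ne0$, each index is counted by $\nu(\xi,W')$ independently with probability greater than $0.15$. Hence $\nu(\xi,W')\ge L/10$ with probability at least $3/4$. It follows that
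$$\mathbb P(\mathcal E)\le2\,\mathbb P\big(\exists\,\xi:\ \nu(\xi,W')-\nu(\xi,W)\ge L/20\big).$$

Swapping each pair $W_i,W_i'$ independently with probability $1/2$ preserves the joint law. For fixed $W,W'$, the counted indices are determined by the signs of $4L$ polynomials of degree at most two in $\xi\in\mathbb R^n$. Such a family has at most $(CL/n)^n$ sign patterns [23]. For each pattern, Hoeffding's inequality bounds the probability over swaps by $e^{-L/800}$. Thus
$$\mathbb P(\mathcal E)\le2(CL/n)^ne^{-L/800}.$$

Choose $L$ of order $n+\log(1/\delta)$ so that $\mathbb P(\mathcal E)+3e^{-L}\le\delta$. Suppose that $\mathcal E$ fails, that the conclusion of Lemma 11 holds, and that some $\xi\ne0$ gives $y_0,\dots,y_{T-1}\ge0$. Then $\hat y(r)\le0$ for some $r=r_i$. As $r\ge1/4$, inequality (12) and Lemma 11 yield
$$1\le2r^{T/2}e^{CL}(1-\sqrt r)^{-n-2}.$$
Since $1-r\ge e^{-2\Delta L}$, we obtain $T\le e^{CL}$, as required. ∎

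Together, these results answer Problem 1.

**Theorem 13.** *For each $0<\delta<1$ there is $n_0$ such that, for all $n\ge n_0$,*
$$c\,n\,\delta^{-16/3}\le T_\delta(n,1)\le C\,n\,\delta^{-16/3},$$
$$e^{cn}\le T_\delta(n,m)\le e^{Cn}\qquad\text{for every }m\ge2 .$$

**Proof.** The second line follows from Theorems 7 and 12. For odd $n$, lengthen one chain by one state. For $m>2$, append zero columns to $B$.

For the first line, we use the result of FitzGerald, Tribe and Zaboronski [16, Secs. 1 and 3.1]. For scalar white noise, the probability that $\hat u$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ is asymptotic to a positive constant times $\epsilon^{3/8}$ as $\epsilon\downarrow0$.

In the variable $s$ of (8), this interval has length $\log((1-\epsilon)/\epsilon)$, whereas $[0,1-1/x]$ has length $\frac12\log(2x-1)$. By stationarity, the variable $\Theta$ of Theorem 10 is finite almost surely and satisfies
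$$cx^{-3/16}\le\mathbb P(\Theta>x)\le Cx^{-3/16}\qquad(x\ge1).$$
If $\mathbb P(\Theta>x)>\delta$, then Theorem 10 and Fatou's lemma give $T_\delta(n,1)>xn$ for large $n$. If $\mathbb P(\Theta>x)<\delta$, they give $T_\delta(n,1)\le5xn$ for large $n$. Together with $\tau>n$, this proves the claim. ∎

The single-input case also suggests how to avoid the exponential bound: give all channels a common zero in $(0,1)$.

**Theorem 14.** *Let $w$ be white noise, and put $u_0=w_0$ and $u_t=w_t-2w_{t-1}$ for $t\ge1$. For every $(A,B)\in\mathcal S_{n,m}$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\tau(A,B)\le C\big(n+\log(1/\delta)\big).$$

**Proof.** Apply Lemma 11 to the input $w$, with $L=n+\log(3/\delta)$. For $\xi\ne0$, let $y$ and $y^*$ be the outputs produced by $u$ and $w$. Then $\hat y=(1-2z)\hat y^*$, so $\hat y(1/2)=0$ and $\|y^*\|_{1/4}\le2\|y\|_{1/4}$. If $y_0,\dots,y_{T-1}\ge0$, inequality (12) gives
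$$0<\|y^*\|_{1/4}\le2\|y\|_{1/2}\le12\cdot2^{-T/2}\|y^*\|_{1/\sqrt2}\le2^{-T/2}e^{CL}\|y^*\|_{1/4}.$$
Hence $T\le CL$. ∎

**Remark 15.** By Lemma 1, every upper bound on the experiment length in this section also holds for null-controllability, with one additional measurement.

## VII. Conclusions

We have determined the worst-case growth of the time that white noise needs to produce data informative for reachability in the sense of [1]. For controllable plants with spectral radius at most one, started at the origin, this time is linear in the state dimension for one input and exponential for two or more. Thus an excitation that identifies the system matrices in the least possible time can need exponentially longer to exclude one hidden constraint. A better test cannot close this gap, but a first-order filter on the input does.

The optimal constants in the exponents remain open. We have also not treated nonzero initial states, or the dependence on a prescribed stability margin. Finally, our upper bounds assume that the chosen input may actually be applied. For plants with true constraints, such as nonnegative inputs, short informative experiments will require a different design.
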